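# Minimum Random Fourier Measurements for Mean-Square Stable Recovery of Separated Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Block restricted isometry guarantees for random Fourier measurements require logarithmically more measurements than there are nonzero entries. We ask how many are needed when stability means bounded mean-square amplification of white noise. Let the signal have $q$ blocks of size $d$, of which $s$ are active, with $s$ fixed and $d,q\to\infty$. We prove a sharp threshold at $m_sd$ measurements, where

$$m_s=\frac{\pi s}{4}\left(\int_0^1\frac{w^{2/s}}{1+w^2}\,dw\right)^{-1}\in(s+2,\ s+\pi).$$

Below the threshold, the amplification diverges on every support. Above it, the amplification is bounded in probability on a uniformly random support and, for $s\ge3$, on any fixed support without adjacent blocks. In contrast, $s$ adjacent blocks need $m_1sd\approx3.66\,sd$ measurements (for $q$ divisible by $s$).

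## I. Introduction

Block sparsity is a basic model of structured compressive sensing. With Gaussian measurements, a signal occupying $s$ out of $q$ blocks of size $d$ can be recovered stably from $O(sd+s\log(q/s))$ measurements [2], [3]. On a given support, any fixed oversampling of the $sd$ unknowns already keeps the noise amplification bounded.

Pan and Gao [1] studied the corresponding problem for random rows of the discrete Fourier transform (DFT), through the block restricted isometry property (RIP). Their bound carries logarithmic factors. So do the later bounds for the standard RIP [4], [5], the conditioning bound for a fixed support [6], and the guarantee for random periodic sampling of multiband signals [7]. All these results control the worst direction of the noise, and random sampling always leaves a few directions poorly observed.

Less is known when the number of measurements is proportional to the number of unknowns. One block gives a Vandermonde matrix. For random nodes, a power law for its small eigenvalues was observed numerically in [8], and the square case was studied in [9]. For deterministic nodes, exponential rates were obtained from logarithmic potentials in [10]. Arguments for one block rest on the fact that each vanishing measurement is a zero of a polynomial of degree less than $d$. With several blocks, a measurement can vanish by cancellation between them.

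In this paper we determine the minimum number of random Fourier measurements for which the *mean-square* noise amplification on $s$ well-spread blocks is bounded. For fixed $s$ and $d,q\to\infty$, it exceeds the number of unknowns by between $2$ and $\pi$ blocks, whatever the value of $s$. We obtain it from the exact polynomial decay rate of the smallest singular value. The main point is the case $s\ge2$, where spreading the blocks divides the decay exponent by exactly $s$.

The strategy of locating a rare deficit of samples and symmetrizing it comes from the theory of Lifshitz tails [12] and from Talenti's comparison method [13]. We also use sinc approximation with Gaussian damping [14] and a determinant potential familiar from linear bandits [15].

## II. Review and Problem Formulation

Write $e(t)=e^{2\pi it}$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Let $N=qd$, with blocks $\{jd,\dots,jd+d-1\}$ for $0\le j<q$. As in [1], let $\Omega$ contain each element of $\{0,\dots,N-1\}$ independently with probability $M/N$, and put

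$$\mathbf A=M^{-1/2}\big(e(\omega n/N)\big)_{\omega\in\Omega,\ 0\le n<N}.$$

A support is a set $S$ of $s$ block indices, and $\mathbf A_S$ consists of the corresponding columns. Throughout,

$$M=\lambda sd,\qquad s,\lambda\text{ fixed},\qquad d\to\infty,\qquad q=q(d)\to\infty. \tag{1}$$

Unless stated otherwise, $\lambda>1$.

*Definition 1 (noise gain):* Let $\sigma_1\le\dots\le\sigma_{sd}$ be the square roots of the eigenvalues of $\mathbf A_S^*\mathbf A_S$. The noise gain is

$$\mathcal N_S=\frac1{sd}\sum_i\sigma_i^{-2}\in(0,\infty].$$

*Remark 1:* Under white Gaussian noise of variance $\tau^2$, least squares on $S$ has mean-square error $sd\,\tau^2\mathcal N_S$. If the active entries are standard Gaussian, the optimal decoder that knows $S$ has error $\sum_i\tau^2/(\sigma_i^2+\tau^2)$. Thus no decoder has a smaller gain at all noise levels, and $\mathcal N_S$ is a noise sensitivity in the sense of [11]. It remains random through $\Omega$.

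*Definition 2:* A support $S=\{j_1,\dots,j_s\}$ is *separated* if it does not depend on $d$ and its elements differ pairwise by at least $\lambda$. It is *non-resonant* if

$$\operatorname{dist}\Big(\sum_k n_kj_k,\ q\mathbb Z\Big)\ge\log q\quad\text{for all }\mathbf n\in\mathbb Z^s\text{ with }0<\|\mathbf n\|_\infty\le\log q.$$

For each $\mathbf n$, the inequality fails on a fraction $O(\log^2q/q)$ of supports. Hence a uniformly random support is non-resonant with probability tending to one. All estimates below are uniform over non-resonant supports.

We now restate the problem as sampling of a vector function. For $\mathbf x$ supported on $S$, define $\mathbf F=(F_j)_{j\in S}$ and $\mathbf a$ by

$$F_j(t)=\sum_{n=0}^{d-1}x_{jd+n}\,e\Big(\frac{(2n-d+1)t}{2d}\Big),\qquad \mathbf a(t)=(e(jt))_{j\in S}.$$

Let $\Lambda=\Omega/q+d\mathbb Z$ and $\Lambda_0=\Lambda\cap[-d/2,d/2)$. Then

$$\|\mathbf{Ax}\|^2=\frac1M\sum_{t\in\Lambda_0}|\mathbf a(t)^T\mathbf F(t)|^2,\qquad \int_0^d\|\mathbf F\|^2=d\|\mathbf x\|^2. \tag{2}$$

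Within a period, points of the grid $\mathbb Z/q$ belong to $\Lambda$ independently with probability $s\lambda/q$. The event $\mathcal R$ that every interval $[n,n+1)$ contains at most $\log d$ samples fails with probability smaller than any power of $1/d$.

Let $\mathcal B_\rho$ be the space of entire functions $\mathbf F:\mathbb C\to\mathbb C^s$ with $\|\mathbf F(z)\|=O(e^{\pi\rho|\operatorname{Im}z|})$. The functions above belong to $\mathcal B_1$.

Finally, let $G(x)=\log\big((1+\sqrt{1-x^2})/|x|\big)$ for $|x|<1$, and $G=0$ elsewhere. The substitution $w=e^{-G}$, $|x|=2w/(1+w^2)$, gives $\int G=\pi$ and

$$\Psi_\lambda(b):=\int\big[bG-\lambda(1-e^{-bG})\big]dx=\pi b\Big(1-\frac{4\lambda}{\pi}\int_0^1\frac{w^b\,dw}{1+w^2}\Big).$$

This strictly convex function has a unique positive zero $\theta=\theta(\lambda)$, given by

$$\frac4\pi\int_0^1\frac{w^\theta}{1+w^2}\,dw=\frac1\lambda. \tag{3}$$

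The function $\theta(\lambda)$ is continuous and increasing, and $\Psi_\lambda'(\theta)>0$. We also use the lower-tail Poisson rate

$$I(\nu)=\sup_{b\ge0}\big[\lambda(1-e^{-b})-b\nu\big],\qquad\nu\ge0. \tag{4}$$

It is continuous, nonincreasing, and zero for $\nu\ge\lambda$.

## III. Mean-Square Guarantees for Fourier Measurements

We begin with an obstruction common to all supports.

**Lemma 1:** For every $\varepsilon>0$, with probability tending to one, $\sigma_1\le d^{-1/(s\theta)+\varepsilon}$ simultaneously for all supports of size $s$.

*Proof:* Let $a$ be a constant multiple of $\log d$. For integers $x$, put

$$Z(x)=\pi sa-\sum_{t\in\Lambda}G\big((t-x)/a\big),$$

which is $-\infty$ if $x\in\Lambda$. We first show that on $\mathcal R$, uniformly in $S$ and $x$,

$$s\log(1+1/\sigma_1)\ge Z(x)-o(\log d). \tag{5}$$

After a translation we may take $x=0$, and we may assume $0\notin\Lambda$ and $\sigma_1>0$. By (2), there are vectors $\mathbf c_t\in\mathbb C^s$ of norm at most $1/\sigma_1$ such that every signal satisfies

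$$\mathbf F(0)=\sum_{t\in\Lambda_0}\mathbf c_t\,\mathbf a(t)^T\mathbf F(t).$$

Put $\mathbf R_0=\mathbf I$ and $\mathbf R_t=-\mathbf c_t\mathbf a(t)^T$, and define

$$\mathbf C(z)=\sum_{t\in\Lambda_0\cup\{0\}}\mathbf R_t\,\frac{\pi e^{\pm i\pi(z-t)}}{d\sin(\pi(z-t)/d)}.$$

Both signs give the same function. Indeed, the difference of the two kernels is a multiple of the Dirichlet kernel, which as a function of $t$ has the same frequencies as $F_j$. Choosing the decaying sign, we obtain for $|z|\le d/4$ and $y=\operatorname{Im}z$ that

$$\|\mathbf C(z)\|\le C(1+1/\sigma_1)(\log d)^2(1+1/|y|)\,e^{-\pi|y|}.$$

Near zero, $\det\mathbf C(z)\sim z^{-s}$. At each sample the residue has rank one, so $\det\mathbf C$ has at most a simple pole there.

The map $z(w)=2aw/(1+w^2)$ takes the unit disc onto $\mathbb C$ slit along $\{t\in\mathbb R:|t|\ge a\}$. The preimage of $t\in(-a,a)$ has modulus $e^{-G(t/a)}$. The power series of $z(w)$ shows that the mean of $|y|$ on $|w|=r$ is $(4a/\pi)\arctan r$. Jensen's formula for $w^s\det\mathbf C(z(w))$ therefore gives

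$$s\log(1+1/\sigma_1)\ge4sa\arctan r-\sum_{t\in\Lambda}G(t/a)-O_r(\log\log d).$$

Since $r<1$ is arbitrary, (5) follows.

By independence, $a^{-1}\log\mathbb Ee^{bZ(0)}\to s\Psi_\lambda(b)$ for $b>0$. Under the law tilted by $e^{\theta Z(0)}$, the variable $Z(0)/a$ therefore converges in probability to $\zeta=s\Psi_\lambda'(\theta)>0$. Since $\Psi_\lambda(\theta)=0$, undoing the tilt gives

$$\mathbb P\{Z(0)\ge(\zeta-\alpha)a\}\ge e^{-\theta(\zeta+2\alpha)a}$$

for each $\alpha>0$ and large $d$. Take $a=\log d/(\theta(\zeta+3\alpha))$. A period contains at least $d/(3a)$ disjoint windows with integer centres, and they are independent. With probability tending to one, one of them has $Z(x)\ge(\zeta-\alpha)a$. Now apply (5) with $\alpha$ small. ■

The converse requires a substitute for counting zeros. Let $0<\nu<\lambda$ and $0<\delta<1$. Call a half-open interval $Q$ of length $\ell$ *$(\nu,\delta)$-deficient* if some entire $\mathbf H:\mathbb C\to\mathbb C^s$ satisfies:

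- (a) $\|\mathbf H(z)\|\le e^{\pi\nu|\operatorname{Im}z|+\delta\ell}$ within distance $2\ell$ of the centre of $Q$;
- (b) every subinterval of $Q$ of length $\delta\ell$ contains a point where $\|\mathbf H\|\ge e^{-\delta\ell}$;
- (c) $|\mathbf a^T\mathbf H|\le e^{-\ell}$ on $\Lambda\cap Q$.

This event depends only on $\Lambda\cap Q$ and shrinks as $\delta$ decreases. The next lemma says that it is essentially no more likely than a shortage of samples.

**Lemma 2:** Let $S$ be separated or non-resonant. For every $\nu\in(0,\lambda)$ and $\varepsilon>0$ there are $\delta,\ell_0>0$ such that, for large $d$ and $\ell_0\le\ell\le d$,

$$\mathbb P\{Q\text{ is }(\nu,\delta)\text{-deficient}\}\le e^{-(sI(\nu)-\varepsilon)\ell}.$$

*Proof:* Choose $\nu<\nu_1<\nu_2<\nu_3<\lambda$ with $\nu_2<2\nu_1$ and $sI(\nu_3)>sI(\nu)-\varepsilon/2$. By Chernoff's bound, $Q$ has fewer than $s\nu_3\ell$ samples with probability at most $Ce^{-sI(\nu_3)\ell}$. It remains to treat the opposite case.

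We measure positions from the centre of $Q$. This only shifts the grid and multiplies the entries of $\mathbf a$ by unimodular constants.

*Step 1: reduction to finite dimension.* Put $g=(\nu_2/\nu_1-1)/6$, $h=\frac12\min(g,\nu_1-\nu)$ and $\gamma=h^2$. Assume $\delta\le\gamma$, and let

$$\chi(z)=(\pi\ell)^{-1/2}\int_{|t|\le(1/2+g)\ell}e^{-(z-t)^2/\ell}\,dt.$$

Then $|\chi(x+iy)|\le e^{y^2/\ell}\chi(x)$. Also $1-\chi\le e^{-g^2\ell}$ on $Q$, and $\chi(x)\le e^{-g^2\ell}$ for $|x|\ge(1/2+2g)\ell$.

Let $J$ be the largest odd integer not exceeding $\nu_2\ell$. Given $\mathbf H$ satisfying (a)–(c), set

$$\mathbf Y(t)=\sum_{|n|<J/2}(\chi\mathbf H)(n/\nu_1)\operatorname{sinc}(\nu_1t-n).$$

For $t\in Q$, the residue theorem gives

$$(\chi\mathbf H)(t)-\mathbf Y(t)=\frac{\sin\pi\nu_1t}{2\pi i}\oint\frac{(\chi\mathbf H)(z)\,dz}{(z-t)\sin\pi\nu_1z},$$

where the contour bounds the rectangle $|\operatorname{Re}z|\le J/(2\nu_1)$, $|\operatorname{Im}z|\le h\ell$. The ratio $\|\chi\mathbf H\|/|\sin\pi\nu_1z|$ is at most $Ce^{(\delta+h^2-\pi(\nu_1-\nu)h)\ell}$ on the horizontal sides and $Ce^{(\delta+h^2-g^2)\ell}$ on the vertical sides. Hence $\|\mathbf H-\mathbf Y\|\le Ce^{-2\gamma\ell}$ on $Q$.

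Write $p=\mathbf a^T\mathbf Y$ as $p(t)=\mathbf v(t)^*\mathbf c$, where $\mathbf c\in\mathbb C^{sJ}$ lists the coefficients of $\mathbf Y$. The vector $\mathbf v(t)$ does not depend on $\mathbf H$, and $\|\mathbf v(t)\|^2\le s$. For large $\ell$,

$$\sup_{\mathbb R}\|\mathbf Y\|\le\|\mathbf c\|\le e^{2\delta\ell},\qquad |p|\le e^{-\gamma\ell}\text{ on }\Lambda\cap Q. \tag{6}$$

*Step 2: cancellation is rare.* We claim that for every $\alpha>0$ there is $C_\alpha$, independent of $\delta$, such that for large $\ell$ and $d$,

$$|p|\ge e^{-C_\alpha\delta\ell}\quad\text{at all but a fraction }\alpha\text{ of the grid points of }Q. \tag{7}$$

Put $R=\delta\ell$. After adjusting $\alpha$, it suffices to prove this on each subinterval $Q'$ of length $R$. By (b), some $x\in Q'$ has $\|\mathbf Y(x)\|\ge e^{-R}/2$. Let $Y_j$ be the largest component at $x$.

We use two standard facts. Suppose $f$ is entire, $|f(z)|\le e^{C(R+|\operatorname{Im}z|)}$, and $|f|\ge e^{-CR}$ at a real point within $CR$ of $Q'$. By Jensen's formula, $f$ has $O(R)$ zeros in $Q'$. By Cartan's minimum modulus theorem [16, Lecture 11], $|f|\ge e^{-C_\alpha R}$ on $Q'$ outside a set of measure $\alpha R/2$. Take $C_\alpha>C+1$ and apply the first fact to $f(z)\overline{f(\bar z)}-e^{-2C_\alpha R}$. The exceptional set then has $O(R)$ components, so it contains at most a fraction $\alpha/2+O(1/q)$ of the grid points.

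Suppose $S$ is separated. With $\kappa=(\lambda-\nu_1)/2$ and $k=\lceil4R\rceil$, let

$$K(t)=(\nu_1+\kappa)\operatorname{sinc}((\nu_1+\kappa)t)\operatorname{sinc}^k(\kappa t/k).$$

Its Fourier transform equals one on $[-\nu_1/2,\nu_1/2]$ and vanishes outside $[-\lambda/2,\lambda/2]$. Separation gives $Y_j=K*(e(-j\,\cdot)\,p)$. Since $\int_{|t|>k/\kappa}|K|\le e^{-4R}$ and $|p|\le\sqrt s\,e^{2R}$, we have $|p|\ge e^{-2R}$ somewhere within $k/\kappa$ of $x$. As $S$ is fixed, $p$ has bounded exponential type. The preceding paragraph, with $f=p$, proves (7).

Suppose instead that $S$ is non-resonant. Taking $f=Y_j$ bounds $\|\mathbf Y\|$ from below at most grid points, so it remains to compare $|p|$ with $\|\mathbf Y\|$. Fix a small $\kappa>0$. Let $\phi$ range over the real and imaginary parts of the entries of $\mathbf{YY}^*/\|\mathbf Y\|^2$. For odd $n$ with $|n|\kappa\le2$, the function

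$$(\phi(t)-\phi(x)-n\kappa)\|\mathbf Y(t)\|^2$$

extends to an entire function, which has $O(R)$ zeros in $Q'$ by the first fact. All these zeros cut $Q'$ into $O(R/\kappa)$ intervals. On each interval there is a constant unit vector $\mathbf u$ such that

$$|p|^2/\|\mathbf Y\|^2=|\mathbf a^T\mathbf u|^2+O(\kappa).$$

The intervals shorter than $\kappa^2$ contain a fraction $O(\kappa)+o(1)$ of the grid points. On the others, non-resonance and Weyl's criterion show that $\mathbf a(t)$ becomes equidistributed on the torus, uniformly in the interval. For $\mathbf a$ uniform on the torus, $\mathbb P\{|\mathbf a^T\mathbf u|^2\le C\kappa\}=O(\sqrt\kappa)$, as one sees by fixing all coordinates except one with $|u_j|\ge s^{-1/2}$. Thus $|p|^2\ge\kappa\|\mathbf Y\|^2$ outside a fraction $O(\sqrt\kappa)+o(1)$ of the grid points. Taking $\kappa$ small proves (7).

*Step 3: a determinant count.* Condition on the number of samples in $Q$, which is at least $n=\lceil s\nu_3\ell\rceil$. Order them randomly and call the first $n$ of them $t_1,\dots,t_n$. Put

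$$\boldsymbol\Gamma_i=e^{-2\gamma\ell}\mathbf I+\sum_{k\le i}\mathbf v(t_k)\mathbf v(t_k)^*.$$

Fix $\gamma'\in(\gamma\nu_2/\nu_3,\gamma)$. Let $E_i$ be the set of grid points of $Q$ where $\mathbf v^*\boldsymbol\Gamma_{i-1}^{-1}\mathbf v<e^{2\gamma'\ell}$. Call step $i$ *wasted* if $E_i$ contains at most a fraction $\alpha$ of the grid points and $t_i\in E_i$. This definition does not involve $\mathbf H$. For large $q$, each step is wasted with conditional probability at most $2\alpha$.

If $Q$ is deficient, (6) gives $\mathbf c^*\boldsymbol\Gamma_i\mathbf c\le e^{(5\delta-2\gamma)\ell}$. By the Cauchy–Schwarz inequality,

$$\mathbf v(t)^*\boldsymbol\Gamma_i^{-1}\mathbf v(t)\ge|p(t)|^2e^{(2\gamma-5\delta)\ell}.$$

Suppose $(5+2C_\alpha)\delta\le2(\gamma-\gamma')$. Then (7) shows that every $E_i$ contains at most a fraction $\alpha$ of the grid points. Each step that is not wasted therefore multiplies the determinant by at least $e^{2\gamma'\ell}$. On the other hand,

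$$\det\boldsymbol\Gamma_n/\det\boldsymbol\Gamma_0\le(1+sne^{2\gamma\ell})^{sJ}.$$

So at most $(s\nu_2\gamma/\gamma'+o(1))\ell$ steps are not wasted. At least $c\ell$ steps are wasted, with $c>0$ independent of $\alpha$ and $\delta$.

This has probability at most $2^n(2\alpha)^{c\ell}$. Choose $\alpha$ so that this is below $e^{-sI(\nu)\ell}$, then choose $\delta$, and then $\ell_0$. ■

The next lemma turns local costs into a bound on the height of a peak. Let $P_y$ denote the Poisson kernel of the upper half-plane.

**Lemma 3:** Let $1\le\rho<\lambda$, and let $u\ge0$ be bounded and measurable with compact support. Suppose that

$$U(x+iy)=(P_y*u)(x)+\pi\rho y$$

is nondecreasing in $y>0$. Then $\nabla U$ has a finite nontangential limit $(\kappa(x),\pi\nu(x))$ at almost every $x$, and

$$\theta(\lambda/\rho)\,\|u\|_\infty\le\int_{\{u>0\}}I(\nu(x))\,dx.$$

*Proof:* The analytic function $U_y+iU_x$ has nonnegative real part. The theorems of Fatou and Herglotz [17, Ch. I–II] give the limits and the inequality $U_y\ge\pi P_y*\nu$. Put $\mu=\min(\nu,\lambda)$ and

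$$k_y(x)=\pi\int_0^yP_t(x)\,dt=\tfrac12\log(1+y^2/x^2).$$

Integration in $y$ gives, almost everywhere,

$$u-P_y*u\le k_y*(\rho-\mu). \tag{8}$$

Let $2a>0$ be the measure of $\{u>0\}$, let $u^*$ be the symmetric decreasing rearrangement of $u$, and put $G_a=G(\cdot/a)$. Choose $\psi$ supported on $\{u>0\}$, equimeasurable with $G_a$ and ordered like $u$, so that $\int u\psi=\int u^*G_a$. Riesz's rearrangement inequality [18, Ch. 3] gives $\int(P_y*u)\psi\le\int(P_y*u^*)G_a$. With (8), this yields

$$\int u^*(G_a-P_y*G_a)\le\int(\rho-\mu)(k_y*\psi). \tag{9}$$

The Green function $G_a$ has the representation

$$G_a(x)=\int\log|x-t|\,d\omega(t)-\log|x|,$$

where $\omega$ is the probability measure with density $a/(\pi|t|\sqrt{t^2-a^2})$ on $|t|>a$. Consequently $G_a-P_y*G_a=k_y-k_y*\omega$.

The kernels $k_y/(\pi y)$ form an approximate identity, and $u^*$ vanishes for $|t|>a$. Dividing (9) by $\pi y$ and letting $y\to0$ therefore gives $\|u\|_\infty\le\int(\rho-\mu)\psi$. Put $\theta'=\theta(\lambda/\rho)$ and use (4) with $b=\theta'\psi$:

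$$\theta'\|u\|_\infty\le\int_{\{u>0\}}I(\mu)+\int\big[\theta'\rho\psi-\lambda(1-e^{-\theta'\psi})\big].$$

The last integral equals $a\rho\Psi_{\lambda/\rho}(\theta')=0$, and $I(\mu)=I(\nu)$. ■

**Lemma 4:** Let $S$ be separated or non-resonant, and let $0<\beta<s\theta$. There are constants $\eta,C>0$ and an event $\mathcal G$ of probability tending to one with the following property. For large $d$, the function

$$W(x)=\sup\{\|\mathbf F(x)\|:\mathbf F\in\mathcal B_{1+\eta},\ |\mathbf a^T\mathbf F|\le1\text{ on }\Lambda\}$$

satisfies $\mathbb P(\mathcal G\cap\{W(x)>w\})\le Cw^{-\beta}$ for all real $x$ and all $w>0$.

*Proof:* Choose $\eta$ so that $\rho=1+2\eta<\lambda$ and $\theta'=\theta(\lambda/\rho)>\beta/s$. Let $\mathcal E_L(n)$ be the event that some $\mathbf F$ admitted in the definition of $W$, and some $x\in[n,n+1]$, satisfy

$$\|\mathbf F(x)\|\ge e^L,\qquad\|\mathbf F(t)\|\le\|\mathbf F(x)\|(1+|t-x|)^{2/\beta}\quad(t\in\mathbb R).$$

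We will prove that

$$\mathbb P(\mathcal E_L(n))\le Ce^{-\beta L}\qquad(0\le L\le\log^2d). \tag{10}$$

This implies the lemma. Let $\mathcal G$ be the event that no $\mathcal E_{\log^2d}(n)$ occurs. By periodicity and (10), its probability tends to one. If $W(x)>e^L$, take a witness $\mathbf F$ and a maximizer $x'$ of $\|\mathbf F(t)\|(1+|t-x|)^{-2/\beta}$. Then $\mathcal E_{L'}(\lfloor x'\rfloor)$ occurs with $L'=L+(2/\beta)\log(1+|x'-x|)$. On $\mathcal G$ we have $L'<\log^2d$, and summing (10) over $\lfloor x'\rfloor$ gives the result.

To prove (10), we may take $n=0$ and $L$ large. Rescale a witness so that $\|\mathbf F(x)\|=e^L$, and multiply it by $\operatorname{sinc}^k(\eta(t-x)/k)$ with $k=\lceil2L\rceil$. The new function lies in $\mathcal B_\rho$ and still satisfies $|\mathbf a^T\mathbf F|\le1$ on $\Lambda$. Its profile

$$t\mapsto L^{-1}\log^+\|\mathbf F(Lt)\| \tag{11}$$

is at most $2$ and equals $1$ at $x/L$. It is supported in $[-K,K]$ for an integer $K$ depending only on $\eta$.

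Fix $\varepsilon>0$. Choose a finite set $\mathcal V\subset(0,\lambda)$ such that whenever $I(\nu)>\varepsilon$, some $\nu'\in\mathcal V$ satisfies $\nu'\ge\nu$ and $I(\nu')\ge I(\nu)-\varepsilon$. Take $\delta$ for which Lemma 2 holds on all of $\mathcal V$. Define the *cost* of an interval as the largest $I(\nu')$, $\nu'\in\mathcal V$, for which it is $(\nu',\delta)$-deficient, or zero if there is none. Let

$$X_k=2^{-k}\sum_Q\operatorname{cost}(LQ),$$

where $Q$ runs over the dyadic intervals of length $2^{-k}$ in $[-K,K)$. The costs are independent and take finitely many values. For fixed $k$ and large $L$, Lemma 2 gives

$$\mathbb P\{X_k\ge b\}\le C_ke^{-(sb-2K\varepsilon)L}. \tag{12}$$

*Claim.* There is $m$ such that, if $L\ge m$ and $\mathcal E_L(0)$ occurs, then $X_k\ge\theta'-(2K+1)\varepsilon$ for some $k\le m$.

For small $\varepsilon$, the claim and (12) give (10). Suppose the claim fails. For each $m$, take a counterexample with $L_m\ge m$, windowed function $\mathbf F_m$ and profile $u_m$ as in (11). Put

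$$U_m(x+iy)=(P_{|y|}*u_m)(x)+\pi\rho|y|.$$

By the Poisson majorization for functions of exponential type, $U_m$ dominates the subharmonic function $L_m^{-1}\log^+\|\mathbf F_m(L_mz)\|$, with equality on $\mathbb R$. It is continuous, and harmonic off $\mathbb R$, so it is subharmonic. Its distributional normal derivative on $\mathbb R$ is thus a positive measure. Since $\partial_yU_m$ is the Poisson integral of that measure, $U_m$ is nondecreasing in $y>0$.

Pass to a subsequence along which $u_m\to u$ weak-* in $L^\infty$ and the cost of each $L_mQ$ is eventually constant. Let $c_k$ be the step function formed by the limiting costs at level $k$. Then

$$\int c_k\le\theta'-(2K+1)\varepsilon\quad\text{for every }k. \tag{13}$$

In the open upper half-plane, $U_m$ converges locally uniformly to the function $U$ of Lemma 3. Monotonicity gives $U(iy)\ge1$ for all $y>0$, so $\|u\|_\infty\ge1$.

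Fix $x_0\in(-K,K)$ with $u(x_0)>0$ at which $U\to u(x_0)$ and $\nabla U\to(\kappa,\pi\nu)$ nontangentially. Almost every point of $\{u>0\}$ qualifies. The functions

$$D_k(z)=2^k\big[U(x_0+2^{-k}z)-u(x_0)\big]-\kappa\operatorname{Re}z$$

converge to $\pi\nu\operatorname{Im}z$ locally uniformly in the open upper half-plane. By monotonicity, $D_k\le\pi\nu\operatorname{Im}z+o(1)$ uniformly on bounded subsets. The essential supremum of the boundary values of $D_k$ on any fixed interval is at least $-o(1)$. Otherwise the two-constants theorem, in the half-disc over that interval, would contradict the interior convergence.

Define $D_{k,m}$ by replacing $U$ with $U_m$. Put $\ell=2^{-k}L_m$ and

$$\mathbf H(z)=\mathbf F_m(z)\exp\big(-L_mu(x_0)-\kappa(z-L_mx_0)\big).$$

Then $\ell^{-1}\log\|\mathbf H(L_mx_0+\ell z)\|\le D_{k,m}(z)$, with equality at real $z$ where $u_m(x_0+2^{-k}z)>0$.

Let $Q$ be the dyadic interval of level $k$ containing $x_0$, and let $\nu'\in\mathcal V$ satisfy $\nu'\ge\nu$. For each large $k$ and then all large $m$, the function $\mathbf H$ shows that $L_mQ$ is $(\nu',\delta)$-deficient:

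- Condition (a) follows from the convergence of $D_{k,m}$ above a small fixed height and its monotonicity below that height.
- For (b), apply weak-* lower semicontinuity of the essential supremum on finitely many intervals of length $\delta/2$. Wherever $D_{k,m}>-\delta$ on these intervals, the corresponding value of $u_m$ is positive, so equality holds above.
- For (c), we have $|\mathbf a^T\mathbf H|\le\exp(-\ell(2^ku(x_0)-|\kappa|))$ at the samples in $L_mQ$.

Hence $\liminf_kc_k(x_0)\ge I(\nu(x_0))-\varepsilon$. Fatou's lemma and (13) give $\int_{\{u>0\}}I(\nu)\le\theta'-\varepsilon$, contradicting Lemma 3. ■

**Theorem 1:** Assume (1) with $\lambda>1$, let $\theta$ solve (3), and let $S$ be separated or non-resonant. Then, in probability,

$$\sigma_1=d^{-1/(s\theta)+o(1)},\qquad
\mathcal N_S=\begin{cases}O(1),&s\theta>2,\\ d^{\,2/(s\theta)-1+o(1)},&s\theta\le2.\end{cases}$$

*Proof:* Fix $\beta<s\theta$ and apply Lemma 4. If $\mathbf F$ comes from a signal $\mathbf x$, then $\mathbf F\operatorname{sinc}(\eta(\cdot-x))\in\mathcal B_{1+\eta}$. Wherever $W(x)\le w$, it follows that

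$$\|\mathbf F(x)\|^2\le w^2\sum_{t\in\Lambda}|\mathbf a(t)^T\mathbf F(t)|^2\operatorname{sinc}^2(\eta(t-x)).$$

By (2), the integral of $\|\mathbf F\|^2$ over $[0,d)\cap\{W\le w\}$ is at most $w^2M\|\mathbf{Ax}\|^2/\eta$.

Take $w=c/\tau$ with $c^2=\eta/(2s\lambda)$. Every unit singular vector with $\sigma_i\le\tau$ then has energy at least $d/2$ on $\mathcal W=[0,d)\cap\{W>w\}$. Over any orthonormal family of signals, the sum of $\|\mathbf F(x)\|^2$ is at most $sd$. Hence

$$\#\{i:\sigma_i\le\tau\}\le2s|\mathcal W|,\qquad\mathbb E\big[1_{\mathcal G}\,\#\{i:\sigma_i\le\tau\}\big]\le Cd\,\tau^\beta.$$

Integrating in $\tau$, and recalling that $\beta<s\theta$ was arbitrary, we obtain

$$\sum_i\sigma_i^{-b}=O(d)\ \text{ in probability, for every }0<b<s\theta. \tag{14}$$

This bounds $\sigma_1$ from below, and Lemma 1 gives the matching upper bound. If $s\theta>2$, take $b=2$. Otherwise use

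$$\sigma_1^{-2}\le\sum_i\sigma_i^{-2}\le\Big(\sum_i\sigma_i^{-b}\Big)^{2/b}$$

and let $b\uparrow s\theta$. ■

**Theorem 2:** Assume (1) with any $\lambda>0$, and put $m_s=\frac{\pi s}{4}\big(\int_0^1w^{2/s}(1+w^2)^{-1}dw\big)^{-1}$.

1. If $M/d<m_s$, then $\min_{|S|=s}\mathcal N_S\to\infty$ in probability.
2. If $M/d>m_s$, then $\mathcal N_S$ is bounded in probability for a uniformly random support independent of $\Omega$. The same holds for every fixed support whose elements differ pairwise by more than $m_s/s$. For $s\ge3$, this includes every fixed support without adjacent blocks.
3. In case 2, suppose also that $q\le e^{\sqrt d}$ and $\mathbf y=\mathbf{Ax}+\tau\mathbf w$ with $0<\tau\le1$, where the active entries of $\mathbf x$ and the entries of $\mathbf w$ are independent standard complex Gaussians. Select the $s$ blocks with largest $\|\mathbf A_{\{j\}}^*\mathbf y\|$ and solve least squares on them. The squared error is $O(sd\,\tau^2)$ in probability.

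*Proof:* By (3), $s\theta(\lambda)=2$ exactly when $s\lambda=m_s$. The sets $\Omega$ for different $\lambda$ can be coupled increasingly, and $\mathcal N_S/M$ does not increase when rows are added.

For part 1 we may therefore assume $\lambda>1$ and apply Lemma 1. For part 2, decrease $\lambda$ to just above $m_s/s$ and apply Theorem 1. The last assertion of part 2 holds because $m_s/s$ decreases with $s$ and $m_3/3<2$ (Section IV).

For part 3 it suffices to show that the selected support is correct with probability tending to one. Write $\mathbf A_j=\mathbf A_{\{j\}}$. On $\mathcal R$, (2) and Bernstein's inequality give $\|\mathbf A_j\|^2\le C\log d$. Given $\Omega$, the vector $\mathbf A_j^*\mathbf y$ is then Gaussian with covariance of norm $O(\log^2d)$. Except with probability $2e^{-cd/\log^4d}$, its squared norm is within $d/8$ of

$$T_j+\tau^2d|\Omega|/M,\qquad T_j=\|\mathbf A_j^*\mathbf A_S\|_F^2.$$

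The second term does not depend on $j$. Orthogonality of the DFT gives

$$\mathbb ET_j=d\,1_{j\in S}+sd^2(1-M/N)/M.$$

Moreover, $T_j$ is a sum over pairs of samples of terms $O((1+r)^{-2})$, where $r$ is their distance modulo $d$. Keep only the first $\lfloor\log d\rfloor$ samples in each unit interval. This leaves $T_j$ unchanged on $\mathcal R$ and changes its mean by $o(1)$. Each of the $d$ independent unit intervals now affects $T_j$ by $O(\log^2d)$. By McDiarmid's inequality, a deviation of $d/8$ has probability at most $2e^{-cd/\log^4d}$. A union bound over the $q$ blocks completes the proof. ■

*Remark 2:* Some condition on the support is necessary. Let $s$ divide $q$. Then $s$ adjacent blocks form, up to a modulation, one block of size $sd$. By the case $s=1$, they have $\sigma_1=d^{-1/\theta+o(1)}$ and threshold $m_1sd$.

The same holds for the equally spaced support $\{0,q/s,2q/s,\dots\}$. There $\mathbf a(\omega/q)$ takes $s$ orthogonal values, according to $\omega\bmod s$, so $\mathbf A_S$ splits into $s$ independent one-block problems. Thus, for supports that move with $q$, large distances alone do not suffice.

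## IV. Numerical Values

The following values are evaluations of the formula for $m_s$. No simulations are used.

| $s$ | Random support, $M/d=m_s$ | Adjacent blocks, $M/d=sm_1$ |
|---|---|---|
| 1 | $\pi/(4-\pi)\approx3.66$ | 3.66 |
| 2 | $\pi/\log2\approx4.53$ | 7.32 |
| 3 | 5.48 | 10.98 |
| 4 | 6.44 | 14.64 |

To bound $m_s$ in general, note that $s/m_s=\mathbb Ew^{2/s}$, where $w$ has distribution function $(4/\pi)\arctan w$ on $[0,1]$. The derivative of its logarithm with respect to $\log w$ is $(\sin\varphi)/\varphi\in(2/\pi,1)$, where $\varphi=2\arctan w$. The distribution function therefore lies strictly between $w$ and $w^{2/\pi}$, which gives

$$s+2<m_s<s+\pi.$$

Expanding $w^{2/s}$ shows that $m_s-s\to8\mathsf G/\pi\approx2.33$ as $s\to\infty$, where $\mathsf G$ is Catalan's constant.

## V. Conclusions

For fixed $s$ and $d,q\to\infty$, mean-square stable recovery on a typical support of $s$ blocks has a sharp threshold at $m_sd$ random Fourier measurements. The excess over the $sd$ unknowns is fewer than $\pi$ blocks, although the smallest singular value decays polynomially and the block RIP therefore fails.

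We have not decided whether the noise gain is bounded exactly at the threshold. The exponent also remains open for bounded $q$ and for supports that mix adjacent and isolated blocks.
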